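# Pricing singleton and swap markets by division with remainder

Claude

*Autonomous unpublished manuscript*

### A short proof of the weighted objective theorem

**Abstract.** In this article we give a short proof of the weighted objective theorem, on which Müller et al. (2017) base their algorithm for the futures opening auction. The theorem merges two hierarchical objectives of a unimodular linear program by means of a small weight, and it recovers optimal prices for the primary objective. We divide the dual solution of the merged program by the weight. If the remainder is small on every column, the integral quotient inherits the price conditions. This observation yields the theorem with its sharp constant, as well as the price rounding rule. For the auction it also yields an argument without bases, extreme points, or determinants, in which the weight $|T|+2$ suffices for rounding the prices of $|T|$ contracts.

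**Keywords.** Hierarchical objectives · Complementary slackness · Unimodular matrices · Price rounding · Futures exchanges

## 1 Introduction

Before trading starts, a futures exchange holds orders for single contracts and orders for swapping one contract against another. It has to decide which of them are executed, and to publish prices at which no trader would prefer a different quantity. Such prices exist exactly for the executions of maximum surplus. Among these, the exchange wants one of maximum volume.

Müller et al. (2017) handle both goals in one min cost flow problem, whose objective is $G$ times the surplus plus the volume. Their justification is the *weighted objective theorem*. It says that a weight depending only on the number of contracts is large enough, and that the prices of the surplus problem can still be recovered. We prove this theorem in full generality from complementary slackness and Cramer's rule.

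### 1.1 Related work

The theorem is Theorem 1 of Müller et al. (2017), where it is quoted without proof from Müller (2014, Theorem 1.10). The article proves the accompanying rounding rule in three steps. It chooses a common basis for the given primal and dual solutions. It then invokes the result that this basis stays optimal when the secondary objective is dropped (Müller 2014, Theorem 1.8 and Corollary 1.9). Finally, it splits the basic dual solution into the contributions of the two objectives and bounds the second one. We adopt the third step from there.

Another route to weighted objectives decomposes feasible directions into short integral vectors. In this way Sugishita and Carvalho (2025, Lemmas 6–9) obtain the primal statement for all integral matrices, with a larger weight. Ekbatani et al. (2021) survey the related proximity theorems based on circuits.

The devices that we use are known. That an integer greater than $-1$ is non-negative is the reason why approximate complementary slackness certifies optimality in Bertsekas (1979) and Goldberg and Tarjan (1990). Frank and Tardos (1987) replace an objective while preserving the signs that determine optimality. Ramshaw and Tarjan (2012) round assignment prices after a common shift. The longest-gap choice of this shift, which we use in Sect. 3.2, appears in arXiv:2612.21496 (2026, Sect. 5.1), and the underlying discrepancy bound is found in Doerr (2000, 2004).

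### 1.2 Contribution

We derive all statements from one lemma, which assumes nothing about the constraint matrix except integrality. Each statement corresponds to a choice of the remainder in this lemma.

This simplifies the argument in three ways. First, the primal solution is never decomposed or replaced by a basic one, and its optimality is obtained in the same step as that of the prices. Second, the rounding rule needs neither a common basis nor a theorem on the transfer of optimal bases. Third, the auction needs no theory of unimodular matrices beyond the existence of a min cost flow algorithm. There the conclusion is also stronger. The weight for rounding drops from $2|T|+1$ to $|T|+2$, and the solver need not return extreme points. This admits cost scaling, which Müller et al. (2017, Sect. 5.2) had to exclude.

One limit of this comparison should be stated. We could not consult the thesis of Müller (2014) and rely on the account of it in the article. Its proof may well contain the same application of Cramer's rule. For general unimodular matrices we therefore claim a more direct route, not a new estimate.

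## 2 Modeling the market as a linear program

Let $A\in\mathbb Z^{m\times n}$, $b\in\mathbb R^m$, and $u\in\mathbb R^n$, and let
$$X=\{x\in\mathbb R^n \mid Ax=b,\ 0\le x\le u\}$$
be non-empty. For an objective $v\in\mathbb R^n$ we write $\mathrm{LP}(v)$ for the problem $\max\{v^\top x\mid x\in X\}$. Its dual is
$$\min\{b^\top\pi+u^\top\alpha \mid A^\top\pi+\alpha-\beta=v,\ \alpha,\beta\ge0\}.$$
For fixed $\pi$, a best choice of $\alpha$ and $\beta$ is the positive part $\hat v^+$ and the negative part $\hat v^-$ of the *reduced objective* $\hat v=v-A^\top\pi$. We therefore refer to dual solutions by their $\pi$-part.

**Definition 1.** The prices $\pi$ *support* $x\in X$ for the objective $v$ if, for all $j$,
$$x_j>0\ \Rightarrow\ \hat v_j\ge0\qquad\text{and}\qquad x_j<u_j\ \Rightarrow\ \hat v_j\le0. \tag{1}$$

The duality gap of $x$ and $\pi$ is
$$b^\top\pi+u^\top\hat v^+-v^\top x=(u-x)^\top\hat v^++x^\top\hat v^-,$$
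which vanishes exactly when (1) holds. With strong duality this gives the usual *complementary slackness* theorem: $x\in X$ and $\pi$ are primal and dual optimal for $\mathrm{LP}(v)$ if and only if $\pi$ supports $x$ for $v$ (see, e.g., Schrijver 1986).

The opening auction is the following special case. Let $T$ be a set of $m$ contracts and let $\circ$ be an extra node for cash. Order $j$ is an arc $(r,s)$ between distinct nodes of $T\cup\{\circ\}$. It demands $r$ and offers $s$ in a quantity of at most $u_j\in\mathbb N$, and its owner is willing to pay a net amount of $c_j\in\mathbb Z$ per unit. We take $b=0$ and let $A$ be the node-arc incidence matrix without the cash row. Thus
$$(A^\top\pi)_j=\pi_r-\pi_s,$$
where every vector indexed by $T$ is extended by the entry $0$ at $\circ$. The exchange has to solve
$$\max\ \mathbf 1^\top x\quad\text{s.t.}\quad x\in X\cap\mathbb Z^n,\quad \pi\in\mathbb Z^m,\quad \pi\text{ supports }x\text{ for }c. \tag{MIP}$$

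## 3 Derivation of the weighted objective theorem

We return to general $A$, $b$, and $u$. Let $c\in\mathbb Z^n$ be the primary and $d\in\mathbb R^n$ the secondary objective. For a real weight $G$ we put
$$w=Gc+d,\qquad \bar d=\max_j|d_j|.$$
The *hierarchical problem* is
$$\max\ d^\top x\quad\text{s.t.}\quad x\text{ is primal optimal and }\pi\text{ is dual optimal for }\mathrm{LP}(c). \tag{H}$$

### 3.1 Combining the two objectives

The following lemma turns a solution of $\mathrm{LP}(w)$ into a solution of (H).

**Lemma 1 (Division with remainder).** *Let $x^*$ and $y$ be primal and dual optimal for $\mathrm{LP}(w)$. If*
$$y=G\pi+\rho\qquad\text{with}\qquad \pi\in\mathbb Z^m\quad\text{and}\quad\|A^\top\rho\|_\infty<G-\bar d, \tag{2}$$
*then $(x^*,\pi)$ is optimal for* (H).

*Proof.* The reduced objectives $\hat w=w-A^\top y$ and $\hat c=c-A^\top\pi$ satisfy $\hat w-G\hat c=d-A^\top\rho$. By (2) we have $G>0$, and the integer $\hat c_j$ differs from $\hat w_j/G$ by less than $1$. Hence
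$$\hat w_j\ge0\ \Rightarrow\ \hat c_j\ge0\qquad\text{and}\qquad \hat w_j\le0\ \Rightarrow\ \hat c_j\le0.$$
Since $y$ supports $x^*$ for $w$, it follows that $\pi$ supports $x^*$ for $c$. So both are optimal for $\mathrm{LP}(c)$. Every maximizer $x$ of $\mathrm{LP}(c)$ then satisfies $d^\top(x^*-x)=w^\top(x^*-x)\ge0$. ∎

Recall that an integral matrix $A$ of rank $m$ is *unimodular* if all its $m\times m$ minors are $0$ or $\pm1$. A *basis* is a set $B$ of $m$ column indices for which the submatrix $A_B$ is regular. An *optimal basis* of $\mathrm{LP}(w)$ is one whose basic primal and dual solutions are both optimal. We use only the dual half of this property, namely that $y^\top=w_B^\top A_B^{-1}$ is dual optimal.

**Theorem 1 (Weighted objective theorem;** Müller et al. 2017, Theorem 1**).** *Suppose that $A$ is unimodular of rank $m$ and that $G>(m+1)\bar d$. Let $B$ be an optimal basis and $x^*$ any optimal solution of $\mathrm{LP}(w)$, and put $\pi^\top=c_B^\top A_B^{-1}$. Then $(x^*,\pi)$ is optimal for* (H).

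*The bound is sharp: for all $m\ge1$, $\bar d\ge0$, and $G\le(m+1)\bar d$ there is an instance in which the conclusion fails.*

*Proof.* The dual optimal solution $y^\top=w_B^\top A_B^{-1}$ splits as
$$y=G\pi+\rho\qquad\text{with}\qquad\rho^\top=d_B^\top A_B^{-1}. \tag{3}$$
As $\det A_B=\pm1$, Cramer's rule shows that $\pi$ is integral and that all entries of $A_B^{-1}A$ are $0$ or $\pm1$. Each entry of $\rho^\top A=d_B^\top(A_B^{-1}A)$ therefore has absolute value at most $m\bar d<G-\bar d$, and Lemma 1 applies.

For sharpness, take $m+1$ orders that form a directed cycle through all nodes, so that $A$ has the columns
$$e_1-e_2,\ \dots,\ e_{m-1}-e_m,\ e_m,\ -e_1.$$
The first $m$ columns have determinant $1$ and all columns sum to zero, so $A$ is unimodular. Let $b=0$, $u=\mathbf 1$, $c=(-1,0,\dots,0)^\top$, and $d=\bar d\,\mathbf 1$. Then $X=\{\lambda\mathbf 1\mid0\le\lambda\le1\}$ and $w^\top\mathbf 1=(m+1)\bar d-G\ge0$. Thus $x^*=\mathbf 1$ is optimal for $\mathrm{LP}(w)$, whereas $0$ is the only maximizer of $\mathrm{LP}(c)$. ∎

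### 3.2 Market clearing prices by rounding

We now describe two ways of computing the quotient $\pi$ from $y$ alone. The first one concerns extreme points and *totally unimodular* matrices, that is, matrices whose minors of every size are $0$ or $\pm1$.

The dual extreme points of $\mathrm{LP}(v)$ are the triples $(\pi,\hat v^+,\hat v^-)$ with $\pi^\top=v_B^\top A_B^{-1}$ for some basis $B$. Indeed, $\alpha_j$ and $\beta_j$ cannot both be positive at an extreme point, and the active constraints then determine the point if and only if the columns with $\hat v_j=0$ span $\mathbb R^m$.

**Proposition 1 (Price rounding;** Müller et al. 2017, Proposition 2**).** *Suppose that $A$ is totally unimodular of rank $m\ge1$ and that $G>2m\bar d$. Let $x^*$ and $y$ be primal and dual optimal extreme points of $\mathrm{LP}(w)$, and put $\pi'_i=\lfloor y_i/G+\frac12\rfloor$. Then $x^*$ and $\pi'$ are primal and dual optimal extreme points of $\mathrm{LP}(c)$, and $(x^*,\pi')$ is optimal for* (H).

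*Proof.* Write $y^\top=w_B^\top A_B^{-1}$ for a basis $B$ and split $y$ as in (3). Since $G>2m\bar d\ge(m+1)\bar d$, the proof of Theorem 1 shows that $\pi$ is integral and that $(x^*,\pi)$ is optimal for (H). Both are extreme points, because $X$ is unchanged and $\pi^\top=c_B^\top A_B^{-1}$. The entries of $A_B^{-1}$ are cofactors of $A_B$ up to sign, hence $0$ or $\pm1$. So $|\rho_i|\le m\bar d<G/2$ for all $i$, which means $\pi'=\pi$. ∎

The second way is designed for the auction and does not use Theorem 1. Here (2) holds as soon as all remainders, including $\rho_\circ=0$, lie in an interval of length less than $G-\bar d$.

Given $y$, mark the numbers $y_t$, $t\in T\cup\{\circ\}$, on the circle $\mathbb R/G\mathbb Z$. They cut it into at most $m+1$ open *gaps*. Traverse a longest gap in the increasing direction, let $\theta\in(-G,0]$ represent the point at which it ends, and put
$$\pi_t=\left\lfloor\frac{y_t-\theta}{G}\right\rfloor. \tag{4}$$
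This formula gives $\pi_\circ=0$, in agreement with our convention.

**Proposition 2 (Rounding without extreme points).** *Let $A$ be the matrix of an auction, of any rank, and let $G>(m+1)\bar d$. If $x^*$ and $y$ are any primal and dual optimal solutions of $\mathrm{LP}(w)$ and $\pi$ is given by* (4), *then $(x^*,\pi)$ is optimal for* (H).

*Proof.* The chosen gap has length $\ell\ge G/(m+1)>\bar d$. The remainders $\rho_t=y_t-G\pi_t$, $t\in T\cup\{\circ\}$, lie in $[\theta,\theta+G)$ and avoid the gap $(\theta+G-\ell,\theta+G)$. Thus $|\rho_r-\rho_s|\le G-\ell<G-\bar d$ for every order $(r,s)$, and Lemma 1 applies. ∎

## 4 The resulting algorithm

For the auction we have $d=\mathbf 1$, and $\mathrm{LP}(w)$ is a min cost circulation problem with costs $-w$. We use the standard fact that, for integral costs and capacities, an integral optimal circulation and optimal node potentials can be computed in polynomial time (Ahuja et al. 1993, Chapters 9 and 10).

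**Algorithm 1 (Division with remainder)**

1. Set $G\gets|T|+2$.
2. Compute an integral optimal solution $x^*$ and any dual optimal solution $y$ of $\mathrm{LP}(Gc+\mathbf 1)$, normalized to $y_\circ=0$.
3. Sort the numbers $y_t \bmod G$, $t\in T\cup\{\circ\}$, find a longest gap, and compute $\pi$ by (4).
4. Return $(x^*,\pi)$.

**Corollary 1.** *Algorithm 1 solves* (MIP) *in polynomial time.*

*Proof.* By complementary slackness, (MIP) is problem (H) restricted to integral pairs. The output is integral, and it is optimal for (H) by Proposition 2. The work consists of one min cost flow computation and the sorting and rounding of $|T|+1$ numbers. ∎

The cycle in the proof of Theorem 1, with $\bar d=1$, is itself an auction. Hence no smaller integral weight works for all order books.

## 5 Rounding example

The next example shows that nearest-integer rounding can fail away from extreme points, and how (4) repairs it.

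**Example 1.** Let contract 1 expire in June and contract 2 in August. There are three orders:

1. Demand June and offer August, with $c_1=0$ and $u_1=1$.
2. Demand August and offer June, with $c_2=0$ and $u_2=2$.
3. Buy June for cash, with $c_3=10$ and $u_3=1$.

Take $d=\mathbf 1$ and $G=2|T|+1=5$, so that $w=(1,1,51)^\top$ and $x^*=(1,1,0)^\top$. By (1), the dual optimal solutions of $\mathrm{LP}(w)$ are those with $y_2=y_1+1$ and $y_1\ge51$. The market clearing prices are those with $\pi_1=\pi_2\ge10$.

Suppose that the solver returns $y=(52,53)^\top$. Rounding $y/G$ to the nearest integers gives $(10,11)^\top$, and the owner of order 2 makes a loss. The marks on the circle are $0$, $2$, and $3$, so there are two longest gaps, with $\theta=0$ and $\theta=-3$. Formula (4) gives $(10,10)^\top$ and $(11,11)^\top$, respectively, and both are market clearing prices.

## 6 Summary

The prices of a weighted program can be divided by the weight without violating the price conditions, provided that the remainder is small on every column. For a unimodular matrix, an optimal basis supplies such a remainder by Cramer's rule. This proves the weighted objective theorem and the price rounding rule. For singleton and swap orders the pigeonhole principle supplies one, so any min cost flow algorithm that returns an integral optimal flow and optimal potentials clears and prices the opening auction.
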